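\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem*{propositionA}{Proposition A1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\pto}{\overset{p}{\rightarrow}}

\begin{document}

\begin{center}
{\Large A Short Proof of the Double Robustness of IPWRA Estimators of
Local Average Treatment Effects}

\bigskip

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{Abstract:} S\l oczy\'{n}ski, Uysal, and Wooldridge (2022) identify the
local average treatment effect on the treated (LATT) under one-sided overlap.
They also show that inverse probability weighted regression adjustment (IPWRA)
is doubly robust for LATT and for the local average treatment effect (LATE).
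We give a short, self-contained proof of both results. Each fitted value is
compared directly with the potential outcome that it imputes. One calculation
then covers both parameters, all six weighted regressions, and both kinds of
misspecification, without passing through an identification theorem or an
augmented estimator. The ingredients are classical, and the contribution is
the shorter route through them.

\section{Introduction}

Since \citet{IA1994} and \citet{AIR1996}, instrumental variables estimates
have been interpreted as average effects for compliers. For an instrument that
is valid only given covariates, \citet{Tan2006} and \citet{Frolich2007}
expressed this \textit{local average treatment effect (LATE)} through four
regression functions. \citet{FL2010} obtained a similar formula for the
compliers who are treated, whose average effect is called \textit{LATT}.
\citet{DHL2014} estimated both parameters by weighting.

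A separate literature studies regressions that are weighted by an inverse
propensity score and then averaged over the sample. These \textit{inverse
probability weighted regression adjustment (IPWRA)} estimators are
\textit{doubly robust (DR)}: they are consistent if either the propensity score
model or the regression model is correct. See \citet{KS2007},
\citet{Wooldridge2007}, \citet{SW2018}, and \citet{RSLR2007}, who credit the
observation to Marshall Joffe. \citet{Gabriel2023} give a recent exposition.

\citet{SUW2022} [SUW] connect the two literatures. Their main result is that
IPWRA estimators of LATE and LATT are doubly robust. They quote the formulas of
\citet{Frolich2007} and \citet{FL2010}, and they convert the second into a
representation of LATT (their Theorem 2). They then show, by separate
calculations for each parameter and each kind of misspecification, that the
estimators recover the terms of these formulas (their Section 3).

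The purpose of this paper is to shorten that argument. LATE and LATT are, almost
by definition, ratios built from means of potential outcomes. It therefore
suffices to show that each imputation error has mean zero in the target
population, and this takes one line.

Section \ref{identification} proves the identification theorems from the
definitions. Section \ref{robust} proves double robustness without using those
theorems. Its only outside tool is the uniform law of large numbers. Section
\ref{comparison} says what is borrowed and what is saved, and Section
\ref{conclusion} concludes. The Appendix shows that convergence of the
regression coefficients, which SUW take as given, need not be assumed.

\section{Identification of LATE and LATT}
\label{identification}

Let $Z$ be a binary instrument, $X$ a row vector of covariates, and
$\eta(X)=\Prob(Z=1|X)$. The potential treatments $W(0)$ and $W(1)$ are binary,
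and the potential outcomes $Y(w,z)$ are integrable. We observe $X$, $Z$,
$W=W(Z)$, and $Y=Y(W,Z)$. Relations between random variables hold almost
surely. The assumptions are those of SUW, with the same numbers.

\begin{assumption}[Exclusion Restriction]\label{a1}
$Y(w,0)=Y(w,1)\equiv Y(w)$ for $w=0,1$. $\square$
\end{assumption}

\begin{assumption}[Ignorability of Instrument]\label{a2}
$[Y(0),Y(1),W(0),W(1)]\perp Z\mid X$. $\square$
\end{assumption}

\begin{assumption}[Monotonicity]\label{a3}
$W(1)\geq W(0)$. $\square$
\end{assumption}

\begin{assumption}[Existence of Compliers]\label{a4}
$\Prob[W(1)>W(0)]>0$. $\square$
\end{assumption}

\begin{assumption}[Overlap for LATE]\label{a5}
$0<\eta(X)<1$. $\square$
\end{assumption}

\begin{assumption}[Overlap for LATT]\label{a6}
$\eta(X)<1$. $\square$
\end{assumption}

\noindent
With $\Delta=Y(1)-Y(0)$, the parameters are
\[
\tau_{LATE}=\E[\Delta\mid W(1)>W(0)],\qquad
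\tau_{LATT}=\E[\Delta\mid W(1)>W(0),\,W=1].
\]
Statements about LATT presuppose that it is defined, that is, that treated
compliers have positive probability.\footnote{This is implicit in SUW. It does
not follow from Assumptions \ref{a4} and \ref{a6}, since all compliers could
have $\eta(X)=0$. When it fails, neither side of \eqref{latt} is defined.}

Write $W^z=W(z)$ and $Y^z=Y(W(z))$ for the values that $W$ and $Y$ would take
if the instrument were set to $z$. Then $C=W^1-W^0$ is the indicator of
compliers, and $Y(w)=Y(0)+w\Delta$ gives $Y^1-Y^0=C\Delta$. Put
\[
S=1\ \text{ for LATE},\qquad S=Z\ \text{ for LATT}.
\]
A complier has $W=Z$, so in both cases $SC$ is the indicator of the
conditioning event. Hence either parameter equals
\begin{equation}
\tau=\frac{\E(SC\Delta)}{\E(SC)}
=\frac{\E(SY^1)-\E(SY^0)}{\E(SW^1)-\E(SW^0)}. \label{ratio}
\end{equation}
From now on $V$ stands for either $Y$ or $W$. Ignorability, and the fact that
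$V=V^z$ when $Z=z$, give
\begin{equation}
\E(V^z|X,Z)=\E(V^z|X)=\E(V|X,Z=z). \label{ignor}
\end{equation}
Overlap ensures that the last term is defined for almost every $X$. It does so
for both values of $z$ under Assumption \ref{a5}, and for $z=0$ under
Assumption \ref{a6}. We call this term $\mu_z(X)$ when $V=Y$ and $\rho_z(X)$
when $V=W$.

Theorems 1 and 2 of SUW now follow at once. The first is due to
\citet{Frolich2007}.

\begin{theorem}[Identification of LATE]\label{t1}
If Assumptions \ref{a1}--\ref{a5} hold, then
\begin{equation}
\tau_{LATE}=\frac{\E[\mu_1(X)-\mu_0(X)]}{\E[\rho_1(X)-\rho_0(X)]}.\ \square
\label{late}
\end{equation}
\end{theorem}

\begin{theorem}[Identification of LATT]\label{t2}
If Assumptions \ref{a1}--\ref{a4} and \ref{a6} hold, then
\begin{equation}
\tau_{LATT}=\frac{\E(Y|Z=1)-\E[\mu_0(X)|Z=1]}{\E(W|Z=1)-\E[\rho_0(X)|Z=1]}.\
\square \label{latt}
\end{equation}
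\end{theorem}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
Since $S$ is a function of $Z$, we may replace $V^z$ in \eqref{ratio} by its
conditional mean \eqref{ignor}. For $S=1$, this gives \eqref{late}. For $S=Z$,
replace only $V^0$, use $ZV^1=ZV$, and divide through by $\Prob(Z=1)$ to obtain
\eqref{latt}.
\end{proof}

\section{Double Robustness of the IPWRA Estimators}
\label{robust}

\subsection{The Estimators}

Let $G(X,\hat{\gamma})$ be a fitted model for $\eta(X)$, and let $\hat{A}$ be
the weight $A$ in Table \ref{weights}, evaluated at $G=G(X,\hat{\gamma})$. For
each row of the table and each $V\in\{Y,W\}$, SUW fit a mean function
$m(\tX b)$, where $\tX=(1,X)$. They use weighted quasi-maximum likelihood with
a canonical link, so the coefficients solve
\begin{equation}
\sum_{i=1}^N\hat{A}_i\tX_i'\,[V_i-m(\tX_i\hat{b})]=0. \label{sfoc}
\end{equation}
Each of these six regressions has its own $\hat{b}$ and its own $m$, which is
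typically linear, logistic, or exponential.\footnote{Nothing below changes if
$\tX$ consists of a constant and any transformations of $X$, or if $m$ is
multiplied by a known positive function of $X$, as in the binomial model.}

\begin{table}[ht]
\centering
\caption{Target Populations and Weights\label{weights}}
\medskip
\begin{tabular}{ccccc}
\hline\hline
\textbf{Parameter} & $S$ & $z$ & $A$ & $\E(S-A|X)$ \\
\hline
LATE & $1$ & $1$ & $Z/G$ & $(G-\eta)/G$ \\
LATE & $1$ & $0$ & $(1-Z)/(1-G)$ & $(\eta-G)/(1-G)$ \\
LATT & $Z$ & $0$ & $(1-Z)G/(1-G)$ & $(\eta-G)/(1-G)$ \\
\hline
\end{tabular}

\smallskip
{\footnotesize\textit{Notes:} The last column is $S-A$ with $Z$ replaced by
$\eta=\eta(X)$.}
\end{table}

Let $\hat{V}_i^z=m(\tX_i\hat{b})$ be the fitted values. For LATT with $z=1$, no
regression is run and we set $\hat{V}_i^1=V_i$. Procedures DR LATE and DR LATT
of SUW both return\footnote{If it is known that $W=z$ whenever $Z=z$, SUW use
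$\hat{W}_i^z=z$ in place of the fit. Then $W^z=z$ by \eqref{ignor}, so this
imputation is exact and \eqref{limit} below is immediate.}
\begin{equation}
\hat{\tau}=\frac{\sum_{i=1}^N S_i(\hat{Y}_i^1-\hat{Y}_i^0)}
{\sum_{i=1}^N S_i(\hat{W}_i^1-\hat{W}_i^0)}. \label{est}
\end{equation}

\subsection{Consistency}

The next assumption records the convergence that SUW take as given. Its last
clause spells out the regularity needed to average the fitted values.

\begin{assumption}[Regularity]\label{a7}
(i) The sample is i.i.d., $\hat{\gamma}\pto\gamma^*$, and $G=G(X,\gamma^*)$ lies
in $(0,1)$, or in $[0,1)$ for LATT. (ii) In each regression, $\hat{b}\pto b^*$,
the unique solution of
\begin{equation}
\E\{A\tX'\,[V-m(\tX b)]\}=0, \label{pfoc}
\end{equation}
and near $b^*$ the function $b\mapsto m(\tX b)$ is continuous and dominated by
an integrable random variable. $\square$
\end{assumption}

\noindent
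The propensity score model is \textit{correct} if $G=\eta(X)$. A mean model is
\textit{correct} if $m(\tX b^\circ)=\E(V|X,Z=z)$ for some $b^\circ$.

We use the uniform law of large numbers (ULLN) in the following form
\citep[Lemma 2.4]{NM1994}. If i.i.d.\ random functions on a compact Euclidean
set are continuous and dominated by an integrable random variable, then their
mean is continuous, and their sample average converges to it uniformly in
probability.

\begin{theorem}[Double Robustness]\label{t3}
Let Assumptions \ref{a1}--\ref{a4} and \ref{a7} hold, with Assumption \ref{a5}
for LATE or Assumption \ref{a6} for LATT. If the propensity score model is
correct, or if the mean models used in \eqref{est} are correct, then
$\hat{\tau}\pto\tau$. $\square$
\end{theorem}

\begin{proof}
Fix one regression, and let $R=V^z-m(\tX b^*)$ be its imputation error. Since
$A=0$ unless $Z=z$, the first row of \eqref{pfoc} says that $\E(AR)=0$. Also,
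$S-A$ is a function of $(X,Z)$, and $\E(R|X,Z)=\E(R|X)$ by \eqref{ignor}. Thus
\begin{equation}
\E(SR)=\E[(S-A)R]=\E\big[\E(S-A|X)\,\E(R|X)\big]. \label{key}
\end{equation}
If $G=\eta(X)$, the first factor is zero by Table \ref{weights}. If the mean
model is correct, conditioning on $(X,Z)$ shows that $b^\circ$ solves
\eqref{pfoc}, so $b^*=b^\circ$ and the second factor is zero.\footnote{No
further moment condition is needed. The integrand of \eqref{pfoc} at $b^\circ$
equals the integrand at $b^*$ minus its conditional mean given $(X,Z)$.} In
either case $\E(SR)=0$, and the ULLN gives
\begin{equation}
N^{-1}\sum_{i=1}^N S_i\hat{V}_i^z\pto\E(SV^z). \label{limit}
\end{equation}
For LATT with $z=1$, \eqref{limit} holds because $ZV=ZV^1$. Hence \eqref{est}
converges in probability to \eqref{ratio}, whose denominator is positive.
\end{proof}

For LATT, ignorability entered only through \eqref{ignor} with $z=0$. Mean
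independence of $Y^0$ and $W^0$ from $Z$, given $X$, is therefore enough. In
particular, we may take $W$ as its own instrument, with $W(z)=z$. The theorem
then gives the double robustness of the estimator of the average treatment
effect on the treated that SUW use in their Hausman-type test.

\section{A Comparison with Earlier Proofs}
\label{comparison}

The ingredients above are known. The identity $Y^1-Y^0=C\Delta$ is from
\citet{IA1994} and \citet{AIR1996}. Equation \eqref{ratio} is the familiar
reading of LATE and LATT as ratios of two effects of the instrument
\citep{Frolich2007,DHL2014}. The first equality in \eqref{key} uses the
intercept as \citet{RSLR2007} do. The second is an elementary case of the mixed
bias property \citep{RSR2021}. Writing such calculations in terms of unobserved
outcomes is standard for missing data \citep{Tsiatis2006}.

The shortest earlier proof of Theorem \ref{t3} that we can assemble from the
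literature has three stages.
\begin{enumerate}
\item Identify the parameter through regression functions, as in \eqref{late}
or \eqref{latt}.
\item Rewrite each IPWRA average as an augmented inverse probability weighting
estimator \citep{RSLR2007,RSR2025}.
\item Show that the augmented estimators are doubly robust for the quantities
found in the first stage.
\end{enumerate}
Our proof omits the first stage, because $R$ is measured from $V^z$ and so
$\E(SR)=0$ can be used in \eqref{ratio} as it stands. The other two stages
become the single line \eqref{key}, and no augmented estimator or influence
function is constructed. Keeping the indicator $S$ inside the expectation lets
that line serve both parameters. The saving over this assembled proof is
modest, since each of its stages is elementary.

The saving over the proof in SUW is larger. Equation \eqref{key} replaces their
four calculations for the outcome regressions, as well as their appeal to
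earlier DR results for the treatment regressions. Their proof of Theorem
\ref{t2} starts from the formula of \citet{FL2010}, which they quote under
two-sided overlap, and then eliminates $\eta$, $\mu_1$, and $\rho_1$ from it.
Our calculation needs neither the formula nor these three functions, and it
works under one-sided overlap from the start.

\section{Conclusion}
\label{conclusion}

The identification and double robustness results of SUW both come down to
replacing the potential outcomes in \eqref{ratio} by imputations whose errors
have mean zero in the target population. True regression functions have this
property by \eqref{ignor}. The limits of the weighted fits have it by
\eqref{key}, provided that one of the two working models is correct.

\section*{Appendix}

This appendix is not needed for the results as SUW state them. It shows that
Assumption \ref{a7}(ii) conceals no difficulty: under the usual compactness and
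dominance conditions, the coefficients need not converge or even be identified.
Let $\psi(\gamma,b)$ be the integrand of \eqref{pfoc}, with the weight evaluated
at $G(X,\gamma)$.

\begin{propositionA}
Theorem \ref{t3} remains true if Assumption \ref{a7}(ii) is replaced by the
following conditions on each regression.
\begin{enumerate}
\item[(a)] The function $m$ is nondecreasing, and $G>0$ wherever $\eta(X)>0$.
\item[(b)] With probability tending to one, \eqref{sfoc} holds and
$(\hat{\gamma},\hat{b})$ lies in a fixed compact set $\Gamma\times B$.
\item[(c)] On $\Gamma\times B$, both $\psi(\gamma,b)$ and $m(\tX b)$ are
continuous and dominated by an integrable random variable. $\square$
\end{enumerate}
\end{propositionA}

\begin{proof}
For $b\in B$, put $\Psi(b)=\E[\psi(\gamma^*,b)]$ and
$H(b)=\E\{S[V^z-m(\tX b)]\}$. We claim that $\Psi(b)=0$ implies $H(b)=0$. If
$G=\eta(X)$, this follows from \eqref{key}, which holds at any solution of
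\eqref{pfoc}. If the mean model is correct, let $r=m(\tX b^\circ)-m(\tX b)$.
Conditioning on $(X,Z)$ gives
\[
0=(b^\circ-b)'\Psi(b)=\E[A\,(\tX b^\circ-\tX b)\,r].
\]
The integrand is nonnegative by (a), so it vanishes. Since $r=0$ wherever
$\tX b^\circ=\tX b$, we get $Ar=0$ and hence $\E(A|X)\,r=0$. By (a) and
overlap, $\E(A|X)>0$ wherever $\E(S|X)>0$. Therefore
$H(b)=\E[\E(S|X)\,r]=0$, as claimed.

By (c) and the ULLN, $\E[\psi(\gamma,b)]$ and $H(b)$ are continuous, and so
uniformly continuous, on $\Gamma\times B$. Together with (b) and
$\hat{\gamma}\pto\gamma^*$, the ULLN then gives
\[
\Psi(\hat{b})\pto0,\qquad
N^{-1}\sum_{i=1}^N S_i\hat{V}_i^z=\E(SV^z)-H(\hat{b})+o_p(1).
\]
For $\varepsilon>0$, the function $\Psi$ has no zero on the compact set
$\{b\in B:|H(b)|\geq\varepsilon\}$, so it is bounded away from zero there. Thus
$H(\hat{b})\pto0$. This proves \eqref{limit}, and the conclusion follows as
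before.
\end{proof}

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem[Angrist, Imbens, and Rubin(1996)]{AIR1996}
Angrist, J. D., G. W. Imbens, and D. B. Rubin. 1996. ``Identification of Causal
Effects Using Instrumental Variables.'' \textit{Journal of the American
Statistical Association} 91: 444--455.

\bibitem[Donald, Hsu, and Lieli(2014)]{DHL2014}
Donald, S. G., Y.-C. Hsu, and R. P. Lieli. 2014. ``Testing the Unconfoundedness
Assumption via Inverse Probability Weighted Estimators of (L)ATT.''
\textit{Journal of Business \& Economic Statistics} 32: 395--415.

\bibitem[Fr\"{o}lich(2007)]{Frolich2007}
Fr\"{o}lich, M. 2007. ``Nonparametric IV Estimation of Local Average Treatment
Effects with Covariates.'' \textit{Journal of Econometrics} 139: 35--75.

\bibitem[Fr\"{o}lich and Lechner(2010)]{FL2010}
Fr\"{o}lich, M., and M. Lechner. 2010. ``Exploiting Regional Treatment
Intensity for the Evaluation of Labor Market Policies.'' \textit{Journal of the
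American Statistical Association} 105: 1014--1029.

\bibitem[Gabriel et al.(2023)]{Gabriel2023}
Gabriel, E. E., M. C. Sachs, T. Martinussen, I. Waernbaum, E. Goetghebeur,
S. Vansteelandt, and A. Sj\"{o}lander. 2023. ``Inverse Probability of Treatment
Weighting with Generalized Linear Outcome Models for Doubly Robust
Estimation.'' arXiv:2309.05531.

\bibitem[Imbens and Angrist(1994)]{IA1994}
Imbens, G. W., and J. D. Angrist. 1994. ``Identification and Estimation of
Local Average Treatment Effects.'' \textit{Econometrica} 62: 467--475.

\bibitem[Kang and Schafer(2007)]{KS2007}
Kang, J. D. Y., and J. L. Schafer. 2007. ``Demystifying Double Robustness: A
Comparison of Alternative Strategies for Estimating a Population Mean from
Incomplete Data.'' \textit{Statistical Science} 22: 523--539.

\bibitem[Newey and McFadden(1994)]{NM1994}
Newey, W. K., and D. McFadden. 1994. ``Large Sample Estimation and Hypothesis
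Testing.'' In \textit{Handbook of Econometrics}, Vol.~4, 2111--2245. Elsevier.

\bibitem[Robins et al.(2007)]{RSLR2007}
Robins, J., M. Sued, Q. Lei-Gomez, and A. Rotnitzky. 2007. ``Comment:
Performance of Double-Robust Estimators When `Inverse Probability' Weights Are
Highly Variable.'' \textit{Statistical Science} 22: 544--559.

\bibitem[Rotnitzky, Smucler, and Robins(2021)]{RSR2021}
Rotnitzky, A., E. Smucler, and J. M. Robins. 2021. ``Characterization of
Parameters with a Mixed Bias Property.'' \textit{Biometrika} 108: 231--238.

\bibitem[Rotnitzky, Smucler, and Robins(2025)]{RSR2025}
Rotnitzky, A., E. Smucler, and J. M. Robins. 2025. ``A Note on the Relation
between One-Step, Outcome Regression and IPW-Type Estimators of Parameters with
the Mixed Bias Property.'' arXiv:2509.22452.

\bibitem[S\l oczy\'{n}ski, Uysal, and Wooldridge(2022)]{SUW2022}
S\l oczy\'{n}ski, T., S. D. Uysal, and J. M. Wooldridge. 2022. ``Doubly Robust
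Estimation of Local Average Treatment Effects Using Inverse Probability
Weighted Regression Adjustment.'' arXiv:2208.01300.

\bibitem[S\l oczy\'{n}ski and Wooldridge(2018)]{SW2018}
S\l oczy\'{n}ski, T., and J. M. Wooldridge. 2018. ``A General Double Robustness
Result for Estimating Average Treatment Effects.'' \textit{Econometric Theory}
34: 112--133.

\bibitem[Tan(2006)]{Tan2006}
Tan, Z. 2006. ``Regression and Weighting Methods for Causal Inference Using
Instrumental Variables.'' \textit{Journal of the American Statistical
Association} 101: 1607--1618.

\bibitem[Tsiatis(2006)]{Tsiatis2006}
Tsiatis, A. A. 2006. \textit{Semiparametric Theory and Missing Data}. Springer.

\bibitem[Wooldridge(2007)]{Wooldridge2007}
Wooldridge, J. M. 2007. ``Inverse Probability Weighted Estimation for General
Missing Data Problems.'' \textit{Journal of Econometrics} 141: 1281--1301.

\end{thebibliography}

\end{document}
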